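# Minimax scaling of Metropolis–Hastings with arbitrary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The known dimension exponents of Metropolis–Hastings algorithms belong to particular families of proposals, which leaves open whether another noise distribution could do better with the same information. We determine the best exponent over all proposals computed from $r$ derivatives of the potential at the current state. On product perturbations of a Gaussian with $s$ bounded derivatives, the minimax mixing time is $d^{1/\min(s,2r+1)}$ up to a logarithmic factor, and for $r\ge1$ it is attained by a skewed noise with an atom at zero. On strongly log-concave targets with condition number $\kappa$, every proposal computed from the current gradient needs order $\kappa\sqrt d$ steps. The Metropolis-adjusted Langevin algorithm is therefore minimax optimal among them, up to logarithms.

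## 1 Introduction

A basic question in Bayesian computation is how many steps a Metropolis–Hastings (MH) algorithm needs in dimension $d$. On smooth product targets, the classical answers are $d$ for random walk Metropolis (RWM) and $d^{1/3}$ for the Metropolis-adjusted Langevin algorithm (MALA). A Gaussian proposal that uses third derivatives achieves $d^{1/5}$ (Durmus et al., 2017). On general strongly log-concave targets, MALA needs $\kappa\sqrt d$ steps up to logarithms (Wu et al., 2022). Each of these results optimizes within one family of proposals. In this paper, we optimize over all proposals that use the same information.

We know of no earlier polynomial lower bound that leaves the noise unrestricted. Ours allows it to be discrete, skewed, heavy-tailed, or dependent across coordinates, and its law may be any measurable function of the derivatives at the current state. The obstruction is that derivatives at two points do not determine the difference of the potential between them, while detailed balance requires this difference to constant accuracy.

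The bound has both negative and positive consequences. With gradients alone, no noise improves the exponents of MALA. With higher derivatives, a non-Gaussian noise improves the known exponents and meets the bound, as Table 1 shows.

**Table 1: Number of Steps on Smooth Product Targets (Logarithms Omitted)**

| Derivatives used | Best earlier scaling known to us | Minimax over all proposals |
|---|---|---|
| $r=0$ | $d$ | $d$ |
| $r=1$ | $d^{1/3}$ | $d^{1/3}$ |
| $r=2$ | $d^{1/3}$ | $d^{1/5}$ |
| $r\ge3$ | $d^{1/5}$ | $d^{1/(2r+1)}$ |

The paper makes three contributions:

- Section 2: we prove a lower bound for every noise. It also covers samplers that choose among $K$ candidates.
- Section 3: we construct a lazy skewed noise that attains this bound.
- Section 4: we obtain the joint dependence on dimension and condition number, which proves the minimax optimality of MALA.

## 2 Lower bound for local samplers

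This section fixes the target class, defines the samplers, and states the lower bound.

Let $\pi_V\propto e^{-V}$ on $\mathbb R^d$, where $V$ is infinitely differentiable. For a $\pi_V$-reversible kernel $P$, let
$$F(dx,dy)=\pi_V(dx)P(x,dy),\qquad \mathcal E(f)=\tfrac12\int (f(x)-f(y))^2\,dF .$$
The spectral gap is $\operatorname{gap}(P)=\inf_f\mathcal E(f)/\operatorname{Var}f$. The mixing time from a warm start is
$$t_{\rm mix}(P)=\inf\{t:\ \|\mu P^t-\pi_V\|_{\rm TV}\le 1/4\ \text{ for all probability measures }\mu\le2\pi_V\}.$$

Throughout, $r\ge0$, $s\ge2$ and $K\ge1$ are integers, and
$$p=\min(s,2r+1),\qquad L=\log(eK).$$
Positive constants $c,C$ depend only on $r$ and $s$.

### 2.1 Review: optimal scaling

Optimal scaling theory compares MH algorithms on product targets, with a single accept–reject decision for the whole vector (Roberts et al., 1997; Roberts and Rosenthal, 1998). We use the following non-asymptotic version of this benchmark.

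**Definition 1 (Product class).** The class $\mathcal P_s$ consists of the potentials
$$V(x)=V_0+\sum_{i=1}^d\Big(\frac{x_i^2}{2}+\psi_i(x_i)\Big),\qquad V_0\in\mathbb R,\quad \|\psi_i^{(j)}\|_\infty\le\tfrac12\quad(0\le j\le s).$$

These targets are strongly log-concave, with condition number at most 3.

### 2.2 Proposal: local samplers

Write $J_rV(x)=(V(x),\nabla V(x),\dots,\nabla^rV(x))$.

**Definition 2 (Local sampler).** A sampler assigns a $\pi_V$-reversible kernel $P_V$ to each $V$ in a class. It is *$(r,K)$-local* if there is a Markov kernel $Q$, the same for all $V$ in the class, such that
$$P_V(x,S)\le K\,Q(x,J_rV(x);S)\qquad\text{for all }x\text{ and all Borel }S\not\ni x. \tag{1}$$

The kernel $Q$ may depend on $d$ and on the class. It need not have a density or any moments.

**Theorem 1.** *Let $L\le d$. For every $(r,K)$-local sampler on $\mathcal P_s$, there is $V\in\mathcal P_s$ such that*
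$$\min\big\{t_{\rm mix}(P_V),\ \operatorname{gap}(P_V)^{-1}\big\}\ \ge\ c\,(d/L)^{1/p}.$$

*Proof.* See Appendix A.

### 2.3 Example

RWM is $(0,1)$-local for any noise. MALA, its tamed and randomized-step versions, and the Barker proposal are $(1,1)$-local. Proposals preconditioned by the current Hessian are $(2,1)$-local.

Suppose next that a reversible sampler draws $K$ candidates, each with a marginal law determined by $x$ and $J_rV(x)$. It then stays at $x$ or moves to a candidate, by a rule that may use all of $V$. Then (1) holds with $Q$ the average of the marginals. The same reasoning covers a tuning parameter selected from $K$ values with full knowledge of $V$.

Proposals that evaluate derivatives at intermediate points are not covered. Hamiltonian Monte Carlo (HMC) with several leapfrog steps is an example.

## 3 Sampling with lazy skewed noise

This section shows that the exponent in Theorem 1 is attained. For $r=0$ and $K=1$, RWM has $t_{\rm mix}=O(d)$ on targets of bounded condition number (Andrieu et al., 2024). We therefore take $r\ge1$.

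### 3.1 Review: locally balanced proposals

A locally balanced proposal tilts a symmetric noise so that detailed balance holds approximately before the accept–reject step (Zanella, 2020; Livingstone and Zanella, 2022). Vogrinc et al. (2023) optimize the tilt and the noise within the first-order members of this family, including discrete noises. They obtain the exponent $1/3$ with improved constants.

A more accurate tilt is not enough to improve the exponent, because its normalizing constant enters the acceptance ratio. We remove this constant by giving each coordinate of the noise an atom at zero.

### 3.2 Proposal: lazy skewed noise

Let $m=\lfloor p/2\rfloor$, so that $1\le m\le r$. For $x,z\in\mathbb R$, define
$$T_i(x,z)=\sum_{j=1}^m c_j\,\psi_i^{(j)}(x)z^j,\qquad c_j=\binom mj\frac{(2m-j)!}{(2m)!},$$
$$\alpha_i(x,z)=\tfrac14\min\{1,e^{(x^2-(x+z)^2)/2}\}\,e^{-T_i(x,z)}.$$
Since $c_j\le2^{-j}/j!$, we have $|T_i|\le1/3$ and $\alpha_i\le1/2$ when $|z|\le1$.

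Given a stepsize $h\le1$, one step from $x\in\mathbb R^d$ is as follows.

1. Independently for each $i$, draw $z_i$ uniformly from $[-h,h]$. Set $y_i=x_i+z_i$ with probability $\alpha_i(x_i,z_i)$, and $y_i=x_i$ otherwise.
2. Accept $y$ with probability
$$\min\Big\{1,\ e^{V(x)-V(y)}\prod_{i:\,y_i\ne x_i}\frac{\alpha_i(y_i,-z_i)}{\alpha_i(x_i,z_i)}\Big\}.$$

This is the exact MH rule, since an unmoved coordinate has the same holding probability at $x$ and at $y$. The proposal uses only $x$ and $J_rV(x)$. We run the chain with an additional holding probability $1/2$.

**Theorem 2.** *Let $r\ge1$. For a stepsize depending only on $d,r,s$, this $(r,1)$-local sampler satisfies*
$$t_{\rm mix}\le C\,(d\log(ed))^{1/p}\qquad\text{for every }V\in\mathcal P_s.$$
*More generally, if $L\le d$, there is an $(r,K)$-local sampler satisfying*
$$t_{\rm mix}\le C\Big(\frac{d\,(L+\log d)}{L^2}\Big)^{1/p}\qquad\text{for every }V\in\mathcal P_s.$$

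*Proof.* See Appendix B.

Theorems 1 and 2 differ by at most a factor $C(\log ed)^{1/p}$. They agree up to constants when $K\ge d$.

### 3.3 Example

For $r=2$ and $s\ge5$, the tilt is
$$T_i(x,z)=\tfrac12\psi_i'(x)z+\tfrac1{12}\psi_i''(x)z^2 .$$
It gives the exponent $1/5$ without third derivatives. With third derivatives and $s\ge7$, the exponent becomes $1/7$.

At a fixed state, the proposed increment in coordinate $i$ has mean $-h^2\partial_iV/24+O(h^3)$ and second moment $h^2/12+O(h^3)$. These are the first two moments of a Langevin step of size $h^2/24$, although the noise is far from Gaussian.

## 4 Optimality of MALA on log-concave targets

This section drops the product assumption. For $\kappa\ge2$, let $\mathcal C_{\kappa,s}$ consist of the potentials satisfying
$$\kappa^{-1}I\preceq\nabla^2V\preceq2I,\qquad \|\nabla^jV\|_{\rm op}\le1\quad(3\le j\le s).$$
For $s=2$, this is the usual smooth and strongly log-concave class.

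### 4.1 Review: minimax bounds within MALA

Chewi et al. (2021) identified the $\sqrt d$ dependence of MALA from a warm start. Wu et al. (2022) proved that lazy MALA, with a stepsize depending only on $\kappa$ and $d$, satisfies
$$t_{\rm mix}\le\kappa\sqrt d\ \operatorname{polylog}(\kappa d)\qquad\text{on }\mathcal C_{\kappa,2}. \tag{2}$$
They also proved that no stepsize improves (2) by more than logarithms. That lower bound concerns the Gaussian Langevin proposal only.

### 4.2 Proposal: minimax bound over all gradient proposals

**Theorem 3.** *Let $d\ge50$, $\kappa\ge2$, $L\le d/10$, and $p=\min(s,3)$. For every $(1,K)$-local sampler on $\mathcal C_{\kappa,s}$, there is $V\in\mathcal C_{\kappa,s}$ such that*
$$\min\big\{t_{\rm mix}(P_V),\ \operatorname{gap}(P_V)^{-1}\big\}\ \ge\ c\,\kappa\,d^{1/p}/L^2 .$$
*If $s=2$, the minimizer of $V$ can be taken to be the origin.*

*Proof.* See Appendix C.

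Combining Theorem 3 with (2) gives the following.

**Corollary 1.** *The minimax mixing time of $(1,1)$-local samplers on $\mathcal C_{\kappa,2}$ is $\kappa\sqrt d$ up to logarithmic factors, and MALA attains it. Polynomially many candidates per step can improve it only by logarithmic factors.*

### 4.3 Effect of momentum

Consider a chain $(X_t,M_t)$ with invariant law $\pi_V\otimes\nu$, where $\nu$ is a fixed momentum law. Suppose that in stationarity $(X_0,X_1)$ is exchangeable, and that the law of $X_1$ given $X_0$ satisfies (1). Generalized HMC with one leapfrog step (Horowitz, 1991) has these properties, although it is not reversible.

**Corollary 2.** *For such chains, the mixing time bounds of Theorems 1 and 3 hold with their right-hand sides replaced by their square roots. In particular, order $\sqrt\kappa\,d^{1/4}$ steps are necessary on $\mathcal C_{\kappa,2}$ when $r=K=1$.*

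*Proof.* See Appendix D.

### 4.4 Related work

Oscillating perturbations of a Gaussian appear in the lower bounds of Chewi et al. (2021), Lee et al. (2021), and Wu et al. (2022). The last two also combine stiff coordinates with a slow one. Vogrinc and Kendall (2021) use random rough potentials to obtain anomalous scalings for RWM and MALA. Our hard instances build on these ideas. Their analyses expand the acceptance ratio of a specified proposal, whereas Lemma 3 below applies to an arbitrary one.

Pozza and Zanella (2025) show that $K$ candidates improve the spectral gap by at most a factor $K$ in general, and by at most a polylogarithmic factor for Gaussian random walk proposals on log-concave targets. Our worst-case bounds have logarithmic dependence on $K$ for derivative-based proposals too. Recent analyses of particular proposals include randomized-step MALA (Qin, 2026) and variants of the Barker proposal (Vu et al., 2026).

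Some restriction such as locality is necessary. Multi-step HMC has $d^{1/4}$ scaling on smooth product targets (Beskos et al., 2013). A recent preprint samples well-conditioned targets with $O_\varepsilon(d^\varepsilon)$ unrestricted first-order queries for every $\varepsilon>0$ (OpenAI, 2026).

## 5 Conclusion

We determined the minimax dimension exponent of local MH algorithms for every derivative order and smoothness level. RWM and MALA are optimal for the information they use, while lazy skewed noise improves the known exponents from the second derivative onward. On general strongly log-concave targets, MALA is optimal jointly in $\kappa$ and $d$. We have not removed the logarithmic gaps, and the upper bound for $r\ge2$ is proved only on the product class.

## Appendix A. Proof of Theorem 1

We draw the target at random and show that long accepted moves are exponentially rare. The following standard lemma converts short moves into slow mixing.

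**Lemma 1.** *Let $P$ be $\pi$-reversible. If $|f|\le1$, $\pi(f)=0$ and $\pi(f^2)\ge3/4$, then both $t_{\rm mix}(P)$ and $\operatorname{gap}(P)^{-1}$ are at least $1/(4\mathcal E(f))$.*

*Proof.* The gap bound follows from its definition. Let $\mu=(1+f)\pi$. The inequality $1-u^t\le t(1-u)$ on $[-1,1]$ and the spectral theorem give
$$\|\mu P^t-\pi\|_{\rm TV}\ge\tfrac12\langle f,P^tf\rangle_\pi\ge\tfrac12\big(\tfrac34-t\mathcal E(f)\big).$$
This exceeds $1/4$ for $t<1/(4\mathcal E(f))$. ∎

### A.1 The random perturbation

Fix $\lambda\in(0,1]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\frac12,\frac12]$, and equal to 0 outside $(-1,1)$. Put $\chi_{m,k}(t)=\chi(2^{m+1}t-k)$ for $m\ge0$ and $k\in\mathbb Z$.

Below, all variables $\epsilon$ are independent uniform signs, and $\theta$ is independently uniform on the unit ball of $\mathbb R^{2p}$. We write $\omega$ for the collection of these variables and define
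$$\psi_\omega=\gamma\Big(\sum_k\epsilon_{0,k}\chi_{0,k}+g_\omega\Big).$$
The function $g_\omega$ depends on the case.

- **(a)** If $p=s$, then $g_\omega=\lambda^{s-1}\sum_{m=1}^{\lceil\log_2(1/\lambda)\rceil}2^{-m}\sum_k\epsilon_{m,k}\chi_{m,k}$.
- **(b)** If $3\le p=2r+1<s$, then $g_\omega(t)=\sum_{k=1}^p(\theta_{2k-1}\cos kt+\theta_{2k}\sin kt)$.
- **(c)** If $r=0$, then $g_\omega(t)=\epsilon'\cos t+\epsilon''\sin t$.

At each scale, at most two bumps are nonzero at any point. In case (a), the derivatives of $g_\omega$ of order $j\le s$ are therefore bounded by $C\lambda^{s-1}\sum_m2^{m(s-1)}\le C$. In every case, a small constant $\gamma$, independent of $\lambda$, ensures $\|\psi_\omega^{(j)}\|_\infty\le1/2$ for $0\le j\le s$.

Let $\pi_\omega(t)\propto e^{-t^2/2-\psi_\omega(t)}$ be the normalized density, and let $\varphi$ be the standard normal density. Then
$$e^{-1}\le\pi_\omega/\varphi\le e. \tag{3}$$

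For $x\in\mathbb R$, let $I_x(\omega)$ record the following information:

- every sign whose basis function has a nonzero derivative at $x$ of some order in $\{1,\dots,r\}$;
- in case (b), the values $g_\omega^{(j)}(x)$ for $1\le j\le r$.

It determines $\psi_\omega^{(j)}(x)$ for $1\le j\le r$. Given $I_x$, the remaining signs are independent and uniform, and $\theta$ is independently uniform on an affine slice of the ball. We always use this explicit version of the conditional law. Identities will then hold for every second point $y$, which is needed for singular proposals.

**Lemma 2.** *There are measurable functions $\Delta\ge0$, $A>0$ and $R>0$ of $(\omega,x,y)$, and a function $w(\omega)\ge0$ with $\mathbb Ew\le C$, with the following properties for all $x,y\in\mathbb R$. Write $\delta=|x-y|$.*

1. *$A$ is symmetric in $(x,y)$, and $R(\omega,y,x)=1/R(\omega,x,y)$. Both equal 1 when $x=y$.*
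2. *$\mathbb E[\pi_\omega(x)R/A\mid I_x]=\mathbb E[\pi_\omega(x)\mid I_x]$.*
3. *$A\le e^{-c_0\Delta^2}$ for an absolute constant $c_0>0$.*
4. *$\min(\delta,1)^2\le\lambda^2w+C\lambda^{2-2p}\Delta^2$, and $\mathbf 1\{\delta\ge1\}\le C\Delta^2$.*

*Proof.* For each unordered pair $\{x,y\}$, we partition the parameter space into *fibers*. A fiber is a single point, a pair of points differing in one sign, or a chord of the ball along which only $\theta$ varies. Let $\Delta$ be the oscillation of $\psi_\omega(y)-\psi_\omega(x)$ on the fiber containing $\omega$.

If $x=y$, use single points. Otherwise, label the pair so that $x<y$. Suppose that $\delta\ge2^{-m}$, and let $k$ be an integer nearest to $2^{m+1}x$. Then $\chi_{m,k}(x)=1$ and $\chi_{m,k}(y)=0$, and all derivatives of $\chi_{m,k}$ vanish at both points. Call this the separating bump at scale $m$.

If $\delta\ge1$, flip the sign of the separating bump at scale 0. This gives $\Delta=2\gamma$. For $0<\delta<1$, we treat the three cases separately.

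*Case (a).* If $\delta<\lambda$, use single points. Otherwise, flip the sign of the separating bump at scale $m=\lceil\log_2(1/\delta)\rceil$. This gives $\Delta\ge\gamma\lambda^{p-1}\delta$. Property 4 holds with $w=1$.

*Case (b).* The function
$$\sin^r(t-x)\,\sin^r(y-t)\,\cos(t-x)$$
is a trigonometric polynomial of degree at most $p$. It changes sign under a shift by half a period, so it has mean zero. Let $G$ be its mean-zero primitive.

The derivatives of $G$ of orders $1,\dots,r$ vanish at $x$ and $y$. Moreover, $G(y)-G(x)\ge c\delta^p$, and the coefficient vector of $G$ has norm at most $\sqrt2$ by Parseval's identity. Use the chords parallel to this vector.

The chord through $\theta$ has length at least $2\rho$, where $\rho=(1-|\theta|^2)^{1/2}$. Hence $\Delta\ge c\rho\delta^p$. Set $w=\rho^{-1/r}$, so that $\mathbb Ew\le\mathbb E\rho^{-1}<\infty$. If $\delta^2>\lambda^2w$, then $\rho^2\delta^{2p}>\lambda^{2p-2}\delta^2$. This proves property 4.

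*Case (c).* One of $|\cos y-\cos x|$ and $|\sin y-\sin x|$ is at least $c\delta$. Flip the corresponding sign. Property 4 holds with $w=1$.

Now let $\langle\cdot\rangle$ denote the uniform average over a fiber. For an ordered pair $(x,y)$, put $u=\pi_\omega(x)$ and $v=\pi_\omega(y)$, and define
$$A=\frac{\langle\sqrt{uv}\rangle}{\sqrt{\langle u\rangle\langle v\rangle}},\qquad R=\sqrt{\frac{v\langle u\rangle}{u\langle v\rangle}}.$$
Thus $A$ is a Hellinger affinity. Property 1 is immediate, and $\langle uR/A\rangle=\langle u\rangle$.

Every fiber preserves both $I_x$ and $I_y$. The conditional law given $I_x$ is invariant under uniform resampling within fibers: this is clear for signs and follows from Fubini's theorem for chords. Property 2 follows.

Finally, put $\bar u=u/\langle u\rangle$ and $\bar v=v/\langle v\rangle$. Both are at least $e^{-2}$ by (3), so
$$1-A=\tfrac12\big\langle(\sqrt{\bar u}-\sqrt{\bar v})^2\big\rangle\ge\frac1{8e^2}\big\langle\log^2(\bar u/\bar v)\big\rangle .$$
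The normalizing constant of $\pi_\omega$ cancels in $u/v$. On a fiber, $\log(\bar u/\bar v)$ therefore equals $\psi_\omega(y)-\psi_\omega(x)$ plus a constant. It is uniform on an interval or a two-point set of diameter $\Delta$, so its variance is at least $\Delta^2/12$. Property 3 follows with $c_0=1/(96e^2)$. ∎

### A.2 An exponential bound on accepted moves

For use in Appendix C, we allow extra coordinates. Write states as $\xi=(x,a)$ and $\xi'=(y,a')$ in $\mathbb R^n\times\mathbb R^{d-n}$, and let
$$V(\xi)=V_0+U(a)+\sum_{i=1}^n\Big(\frac{x_i^2}2+\psi_{\omega_i}(x_i)\Big). \tag{4}$$
Here $U$ is a fixed smooth potential with $e^{-U}$ integrable. The $\omega_i$ are independent copies of $\omega$, and $V_0$ is independently uniform on $[-n,n]$.

A subscript $i$ denotes evaluation at $(\omega_i,x_i,y_i)$. Set $H=c_0\sum_i\Delta_i^2$ and
$$Z(V)=\int\pi_V(d\xi)\,Q(\xi,J_rV(\xi);d\xi')\prod_{i=1}^n\frac{R_i}{A_i}.$$

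**Lemma 3.** *We have $\mathbb EZ(V)\le2$. Every $\pi_V$-reversible kernel satisfying (1) obeys*
$$\int e^H\,dF\le1+KZ(V).$$

*Proof.* Put $\mathbf A=\prod_iA_i$ and $\mathbf R=\prod_iR_i$. Properties 1 and 3 of Lemma 2 and the symmetry of $F$ give
$$\int e^HdF\le\int\frac{dF}{\mathbf A}\le\int\frac{\mathbf R+\mathbf R^{-1}}{2\mathbf A}\,dF=\int\frac{\mathbf R}{\mathbf A}\,dF\le1+KZ(V).$$
In the last step, the diagonal contributes at most 1 and (1) controls the rest.

To bound $\mathbb EZ$, first average over $V_0$, on which $\pi_V$, $\mathbf R$ and $\mathbf A$ do not depend. For fixed $\xi$ and $(\omega_i)$, the law of $V_0+\sum_i\psi_{\omega_i}(x_i)$ is at most twice the uniform law on $[-2n,2n]$. Hence
$$\mathbb E_{V_0}Q(\xi,J_rV(\xi);\cdot)\le2\widetilde Q(\xi,I;\cdot),\qquad I=(I_{x_i}(\omega_i))_{i\le n},$$
for a Markov kernel $\widetilde Q$.

Fix $\xi$ and condition on $I$. The $\omega_i$ remain independent, so property 2 gives, for every $\xi'$,
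$$\mathbb E\Big[\prod_i\pi_{\omega_i}(x_i)\frac{R_i}{A_i}\,\Big|\,I\Big]=\mathbb E\Big[\prod_i\pi_{\omega_i}(x_i)\,\Big|\,I\Big].$$
The right side does not depend on $\xi'$. Integrate against $\widetilde Q(\xi,I;d\xi')$ and take the expectation over $I$. Then integrate over $x$, and over $a$ with the density proportional to $e^{-U}$. The result is 1, so $\mathbb EZ\le2$ by Tonelli's theorem. ∎

**Lemma 4.** *Let $L\le n$ and $\lambda=(L/n)^{1/(2p)}$. With probability at least $3/4$ over (4), every $\pi_V$-reversible kernel satisfying (1) obeys*
$$\|H\|_{L^8(F)}\le CL,\qquad \Big\|\sum_i\min(\delta_i,1)^2\Big\|_{L^8(F)}\le Cn\lambda^2 .$$

*Proof.* By Markov's inequality, with probability at least $3/4$ we have both $Z(V)\le16$ and $\sum_iw(\omega_i)\le8n\,\mathbb Ew$. Lemma 3 then gives
$$F(H>\log(17K)+t)\le e^{-t},$$
which proves the first bound. Property 4 and $\lambda^{-2p}=n/L$ give
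$$\sum_i\min(\delta_i,1)^2\le Cn\lambda^2(1+H/L),$$
which proves the second. ∎

### A.3 Completion of the proof

Take $n=d$ and a potential for which Lemma 4 holds. Some coordinate $i$ satisfies $\int\min(\delta_i,1)^2dF\le C\lambda^2$.

Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and set $f(x)=\operatorname{clip}(10(x_i-b))$. By continuity, we can choose $b$ so that $\pi_V(f)=0$. By (3),
$$\pi_V(|x_i-b|<1/10)\le \frac{e}{5\sqrt{2\pi}}<\frac14,$$
so $\pi_V(f^2)\ge3/4$. Moreover, $|f(x)-f(y)|\le10\min(\delta_i,1)$. Hence $\mathcal E(f)\le C(L/d)^{1/p}$, and Lemma 1 applies. ∎

## Appendix B. Proof of Theorem 2

We compare the proposal with an exactly reversible product kernel. The first step is the classical two-point formula of Hermite and Obreshkov.

**Lemma 5.** *For $y=x+z$,*
$$|\psi_i(y)-\psi_i(x)-T_i(x,z)+T_i(y,-z)|\le C|z|^p.$$

*Proof.* Let $B(t)=t^m(t-1)^m/(2m)!$ and $g(t)=\psi_i(x+tz)$. Since $B^{(2m)}=1$, integrating by parts $p-1$ times gives
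$$g(1)-g(0)=\sum_{j=1}^{p-1}(-1)^{j-1}\big[B^{(2m-j)}g^{(j)}\big]_0^1+(-1)^{p-1}\int_0^1B^{(2m+1-p)}g^{(p)}\,dt .$$
Here $m\le p-1\le2m$. The boundary terms vanish for $j>m$. For $j\le m$, we have $B^{(2m-j)}(1)=c_j$ and $B^{(2m-j)}(0)=(-1)^jc_j$. The sum is therefore $T_i(x,z)-T_i(y,-z)$. The integral is at most $C|z|^p$ in absolute value because $p\le s$. ∎

Let $\pi_i$ be the $i$-th marginal density and $Q_i$ the $i$-th coordinate proposal. By Lemma 5, for $|z|\le h$,
$$e^{-\eta}\le\frac{\pi_i(x)\alpha_i(x,z)}{\pi_i(y)\alpha_i(y,-z)}\le e^\eta,\qquad\eta=Ch^p .$$
Define $\bar P_i$ in the same way as $Q_i$, with $\alpha_i$ replaced by
$$\bar\alpha_i(x,z)=\min\{\alpha_i(x,z),\ \pi_i(y)\alpha_i(y,-z)/\pi_i(x)\}.$$
This kernel is $\pi_i$-reversible, and $e^{-\eta}\alpha_i\le\bar\alpha_i\le\alpha_i$. Both kernels hold with probability at least $1/2$, and their holding probabilities differ by at most $\eta/2$. Consequently
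$$W_i(x,y):=\frac{dQ_i(x,\cdot)}{d\bar P_i(x,\cdot)}(y)\in[e^{-\eta},e^\eta], \tag{5}$$
including at $y=x$.

**Lemma 6.** *The kernel $\bar P=\bigotimes_i\bar P_i$ has spectral gap at least $ch^2$.*

*Proof.* Each $\bar P_i$ is positive semidefinite, so it suffices to bound its gap. Let $\bar{\mathcal E}_i$ be its Dirichlet form. By (3), its stationary flow has density at least $(c/h)\min(\varphi(x),\varphi(y))$ on $0<|x-y|\le h$.

Let $S_k$ be the interval of length $h/2$ centered at $kh/2$, and let $t_k$ be its right endpoint. Let $f_k$ be the Lebesgue mean of $f$ on $S_k$. For $k\ge1$, put
$$e_k=\int_{S_k}(f-f_{k-1})^2\varphi .$$
If $x\in S_k$ and $y\in S_{k-1}$, then $|x-y|\le h$ and $\varphi(x)\le\varphi(y)$. Jensen's inequality gives
$$\sum_{k\ge1}e_k\le C\bar{\mathcal E}_i(f),\qquad (f_k-f_{k-1})^2\le\frac{2e_k}{h\varphi(t_k)}.$$
We have $(f_k-f_0)^2\le k\sum_{l=1}^k(f_l-f_{l-1})^2$, and $k\le2x/h$ for $x\in S_{k+1}$. Therefore
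$$\sum_{k\ge1}(f_k-f_0)^2\int_{S_{k+1}}\varphi\ \le\ \frac2h\sum_{l\ge1}(f_l-f_{l-1})^2\int_{t_l}^\infty x\varphi(x)\,dx\ \le\ \frac4{h^2}\sum_{l\ge1}e_l .$$
It follows that $\int_{t_0}^\infty(f-f_0)^2\varphi\le Ch^{-2}\bar{\mathcal E}_i(f)$. The negative side is symmetric. On $S_0$, the density $\varphi$ varies by a bounded factor, so Jensen's inequality gives $\int_{S_0}(f-f_0)^2\varphi\le C\bar{\mathcal E}_i(f)$. Applying (3) completes the proof. ∎

Put $W=\prod_iW_i$, and let $\bar F$ be the symmetric stationary flow of $\bar P$. Off the diagonal, the MH kernel equals $\min\{W(x,y),W(y,x)\}\bar P(x,dy)$. For $K=1$, it thus satisfies
$$P(x,dy)\ge\min\{1,KW(x,y),KW(y,x)\}\,\bar P(x,dy)\qquad(y\ne x). \tag{6}$$
For general $K$, define $P$ by equality in (6), with the remaining mass at $x$. This kernel is reversible and satisfies (1) with $Q=\bigotimes_iQ_i$.

Choose
$$h^{2p}=\frac{\beta L^2}{d(L+\log d)},$$
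where $\beta$ is a small constant. Then $h\le1$, $d\eta^2\le L$, and $h^2\ge\beta/d^2$.

Under $\bar P(x,\cdot)$, the variables $W_i$ are independent with mean 1. By (5) and Hoeffding's lemma, $\mathbb E\log W_i\ge-\eta^2/2$. Hoeffding's inequality and the symmetry of $\bar F$ give
$$\varepsilon_0:=\bar F\big(\min\{W(x,y),W(y,x)\}<e^{-L}\big)\le2e^{-L^2/(8d\eta^2)}\le2(ed)^{-1/(C\beta)} .$$
Thus $\varepsilon_0/h^2$ is arbitrarily small when $\beta$ is small, uniformly in $d$ and $K$.

Outside this exceptional set, the minimum in (6) is at least $1/e$. For $|f|\le1$, Lemma 6 therefore gives
$$ch^2\operatorname{Var}f\le e\,\mathcal E(f)+2\varepsilon_0 .$$
This is a weak Poincaré inequality of the kind used by Andrieu et al. (2022). Fix $\beta$ so that $2\varepsilon_0\le ch^2/8$. Then $\mathcal E(f)\ge ch^2/(8e)$ whenever $|f|\le1$ and $\operatorname{Var}f\ge1/4$.

Run $(I+P)/2$ from $\mu\le2\pi_V$, and let $1+f_t$ be its density with respect to $\pi_V$ at time $t$. We have $|f_t|\le1$, and the spectral theorem gives
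$$\operatorname{Var}f_{t+1}\le\operatorname{Var}f_t-\tfrac12\mathcal E(f_t).$$
After $Ch^{-2}$ steps, the variance is below $1/4$. The total variation distance is then at most $\frac12\sqrt{\operatorname{Var}f_t}\le1/4$. ∎

## Appendix C. Proof of Theorem 3

We add five slow coordinates and rotate the target at random. The state and the gradient may reveal the radial direction in the slow subspace, but they do not reveal the four angular directions.

Take (4) with $r=1$, $n=d-5$, $U(a)=|a|^2/(2\kappa)$, and $\lambda$ as in Lemma 4. Let $O$ be an independent Haar orthogonal matrix. The potential $V^O=V\circ O^\top$ belongs to $\mathcal C_{\kappa,s}$. If $s=2$, we are in case (a), where $\psi_\omega'(0)=0$. The minimizer is then the origin.

Write the current and next states as $O\xi$ and $O\xi'$, with $\xi=(x,a)$ and $\xi'=(y,a')$. For fixed $O$, the sampler in these coordinates is again $(1,K)$-local. The conclusions of Lemma 4 thus hold with probability at least $3/4$ over $(V,O)$.

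**The stiff displacement.** Let $D=|y-x|$. Property 4 of Lemma 2 gives
$$D^2\le\sum_i\min(\delta_i,1)^2+CH\big(\|x\|_\infty^2+\|y\|_\infty^2\big).$$
Both marginals of $F$ equal the target. By (3) and a union bound, $\|x\|_\infty^2$ and $\|y\|_\infty^2$ have $L^8(F)$ norms at most $C\log d$. Since $p\ge2$, Lemma 4 and Hölder's inequality yield
$$\|D^2\|_{L^4(F)}\le C(n\lambda^2+L\log d)\le CL\,d^{1-1/p}. \tag{7}$$

**The angular displacement.** For $a\ne0$, define
$$\mathcal N=\operatorname{span}\{\xi,\nabla V(\xi),(0,a)\},\qquad \mathcal M=\{(0,b):b\perp a\}.$$
These subspaces are orthogonal, because the slow component of $\nabla V(\xi)$ is $a/\kappa$. Also $\dim\mathcal N\le3$ and $\dim\mathcal M=4$.

Write $\Pi$ for orthogonal projection, and set
$$\zeta=\Pi_{\mathcal N^\perp}(\xi'-\xi),\qquad \tau=\frac{|\Pi_{\mathcal M}\zeta|^2}{|\zeta-\Pi_{\mathcal M}\zeta|^2},$$
with $\tau=0$ when $\zeta=0$. We have $|\Pi_{\mathcal M}\zeta|=\operatorname{dist}(a',\mathbb Ra)$ and $\zeta-\Pi_{\mathcal M}\zeta=\Pi_{\mathcal N^\perp}(y-x,0)$. Whenever $\tau$ is finite, it follows that
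$$\sin^2\angle(a,a')\le\tau D^2/|a'|^2 . \tag{8}$$

Consider the experiment that draws $(V,O)$, then $\xi\sim\pi_V$, and then $O\xi'$ from $Q$. In this experiment, $O$ is independent of $(V,\xi)$. Condition on $V$, on $\xi$, and on the restriction of $O$ to $\mathcal N$. These determine the arguments $O\xi$, $V(\xi)$ and $O\nabla V(\xi)$ of $Q$.

The vector $O\zeta$ is therefore conditionally independent of $O\mathcal M$. By Haar invariance, $O\mathcal M$ is a uniform four-dimensional subspace of $(O\mathcal N)^\perp$. When $\zeta\ne0$, the variable $\tau$ is thus distributed as a ratio $\chi_4^2/\chi_k^2$ of independent chi-square variables, with $k\ge d-7$.

Take $q=\lceil L\rceil+3$. The assumptions on $d$ and $L$ give $k-2q\ge d/2$, so
$$\mathbb E\tau^q\le\Big(\frac{2q+2}{d/2}\Big)^q\le(CL/d)^q .$$
By Markov's inequality, with probability at least $7/8$ over $(V,O)$ we have $\mathbb E[\tau^q\mid V,O]\le8(CL/d)^q$. Fix a pair $(V,O)$ satisfying both this bound and (7). Since $\tau=0$ on the diagonal, (1) gives
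$$\|\tau\|_{L^4(F)}\le\|\tau\|_{L^q(F)}\le(8K)^{1/q}\,CL/d\le C'L/d . \tag{9}$$

**The test function.** Let
$$f=\operatorname{clip}\big(C_1(a_1^2-a_2^2)/|a|^2\big).$$
It has mean zero by symmetry, and its second moment is at least $3/4$ for a large absolute constant $C_1$. For unit vectors $u,v$, we have $\|uu^\top-vv^\top\|_{\rm op}=\sin\angle(u,v)$. Hence the increment of $f$ is at most $2C_1\sin\angle(a,a')$ in absolute value.

Under $F$, we have $a'\sim N(0,\kappa I_5)$, so $\int|a'|^{-4}dF=1/(3\kappa^2)$. Hölder's inequality and (7)–(9) give
$$\mathcal E(f)\le C\,\|\tau\|_{L^4(F)}\,\|D^2\|_{L^4(F)}\,\big\||a'|^{-2}\big\|_{L^2(F)}\le\frac{CL^2}{\kappa\,d^{1/p}} .$$
Lemma 1 completes the proof. ∎

## Appendix D. Proof of Corollary 2

The stationary law of $X_1$ given $X_0$ defines a local sampler. Take the potential $V$ and the function $f$ constructed for it in Appendix A or C. Start the full chain from the 2-warm law $((1+f)\pi_V)\otimes\nu$.

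Write $\mathbb E_*$ for expectation in stationarity. The triangle inequality in $L^2$ gives
$$\mathbb Ef(X_t)=\pi_V(f^2)-\tfrac12\mathbb E_*\big(f(X_t)-f(X_0)\big)^2\ge\tfrac34-t^2\mathcal E(f).$$
The total variation distance therefore exceeds $1/4$ for $t<(4\mathcal E(f))^{-1/2}$. ∎

## References

- C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Annals of Statistics*, 2022.
- C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 2024.
- A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna, and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli*, 2013.
- S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.
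- A. Durmus, G. O. Roberts, G. Vilmart, and K. C. Zygalakis. Fast Langevin based algorithm for MCMC in high dimensions. *Annals of Applied Probability*, 2017.
- A. M. Horowitz. A generalized guided Monte Carlo algorithm. *Physics Letters B*, 1991.
- Y. T. Lee, R. Shen, and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.
- S. Livingstone and G. Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *Journal of the Royal Statistical Society B*, 2022.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. *Biometrika*, 2025.
- Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.
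- G. O. Roberts, A. Gelman, and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability*, 1997.
- G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *Journal of the Royal Statistical Society B*, 1998.
- J. Vogrinc and W. S. Kendall. Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Annals of Applied Probability*, 2021.
- J. Vogrinc, S. Livingstone, and G. Zanella. Optimal design of the Barker proposal and other locally balanced Metropolis–Hastings algorithms. *Biometrika*, 2023.
- M. Vu, S. Livingstone, and P. Samartsidis. On skew-symmetric distributions and their use in Monte Carlo sampling algorithms: coordinate-free, Gibbs-style and manifold versions of the Barker proposal. arXiv:2610.01448, 2026.
- K. Wu, S. Schmidler, and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *Journal of Machine Learning Research*, 2022.
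- G. Zanella. Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association*, 2020.
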